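# Convergence rate of fictitious play in potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harris conjectured in 1998 that every path of continuous-time fictitious play in a finite weighted potential game converges at rate $O(1/t)$, both in payoffs and in strategies. This was known for generic games and almost every starting point. We settle both halves. The payoff half is true in every game and along every path. The strategy half is true for two players, while for three players no power of $t$ works for all games. The reason is that every path settles in finite time: from then on, each action is either always a best response or never played. In discrete time, we show that the potential and the average Nash gap converge at rate $O(\log t/t)$ in every potential game. The logarithm is necessary in general, and it disappears in generic games. In outline, the proof resembles the finite partition and two-phase analysis that Tang and Monteleoni developed for stochastic $k$-means.

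## 1 Introduction

Fictitious play [4] is a basic learning rule for games: each player best responds to the empirical frequencies of the others' past actions. In potential games these frequencies approach the set of Nash equilibria [10, 6], but the proofs say very little about speed. How fast does the incentive to deviate vanish? How fast do the frequencies approach equilibrium? Does it matter whether time is continuous or discrete?

Harris [6] proved the rate $O(1/t)$ for continuous-time fictitious play in zero-sum games. In potential games no uniform bound is possible, because a path can rest at a mixed equilibrium for any length of time and then leave. He conjectured [6, Conjecture 25] that each individual path still converges at rate $O(1/t)$, in payoff terms and in strategy terms. The best results we know of [12, 13] prove this for regular games and almost every initial condition. They work by showing that such paths avoid mixed equilibria, so they leave open the degenerate games and the exceptional paths.

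We decide the conjecture for all games and all paths. The question is also suggested by Tang and Monteleoni's analysis of stochastic $k$-means [15], another method that takes steps of size about $1/t$ toward a target set by a discrete choice. They split the solution space into finitely many classes. Progress in the objective drives the algorithm out of the non-stationary classes. It is then trapped in a class where the discrete choice stops changing, and the $O(1/t)$ rate follows. They assume that no stationary point lies on the boundary of a class.

That assumption is unavailable here, since every mixed equilibrium lies on a boundary between best-response regions. Our proof also has two phases but partitions a different space, the plane of time and potential value.

**Notation.** There are $N$ players with disjoint finite action sets $A_i$, and $A=\bigcup_i A_i$. The set of mixed profiles is $\Delta\subset\mathbb R^A$. In a weighted potential game there is a multilinear function $U$ such that any unilateral deviation changes the deviator's payoff by a fixed positive multiple of the change in $U$. Best responses therefore depend only on $U$. For $a\in A_i$, the *regret* of $a$ and the *Nash gap* are
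$$r_a(x)=\max_{a'\in A_i}U(a',x_{-i})-U(a,x_{-i}),\qquad g(x)=\sum_{a\in A}x_a\,r_a(x).$$
Up to the weights, $g$ is the total that the players could gain by deviating. The set of equilibria is $\mathrm{NE}=\{g=0\}$. We measure convergence in payoffs by $g$ and by $U$, and convergence in strategies by the Euclidean distance to $\mathrm{NE}$. Let $R=\max_\Delta U-\min_\Delta U$. Constants, including those in $O(\cdot)$, may depend on the game and the path.

## 2 A framework for tracking fictitious play in the solution space

We follow the counts $X(t)=t\,x(t)$ together with the frequencies $x(t)$.

**Definition 1 (Fictitious play).** Fix $t_0>0$ and any $x(t_0)\in\Delta$. A *continuous-time path* is a Lipschitz map $X$ on $[t_0,\infty)$ such that, for almost every $t$, $X'(t)\in\Delta$ is supported on best responses to $x(t)$. A *discrete-time path* is defined for integers $t\ge t_0\ge1$, with $X(t+1)-X(t)$ in place of $X'(t)$. Ties may be broken arbitrarily. We write $u(t)=U(x(t))$.

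If $w\in\mathbb R^A$ sums to zero on each $A_i$, then
$$\nabla U(x)\cdot w=-\sum_a w_a\,r_a(x).\tag{1}$$
So any differentiable curve $y(t)\in\Delta$, with counts $Y=ty$, satisfies
$$t\,\frac{d}{dt}U(y)=g(y)-\sum_a Y_a'\,r_a(y).\tag{2}$$
Along a continuous-time path the sum vanishes almost everywhere. Hence $u$ is $C^1$ and
$$t\,u'(t)=g(x(t)).\tag{3}$$

**Definition 2 (Settled paths).** A continuous-time path *settles on $S\subset A$ at time $T$* if, for all $t\ge T$, we have $r_a(x(t))=0$ for $a\in S$ and $X_a(t)=X_a(T)$ for $a\notin S$.

### 2.1 Tame comparison curves

By (2), no curve with nondecreasing counts gains potential faster than fictitious play would from the same point. We now construct a supply of such curves.

Fix a continuous-time path and let $c_a=\lim_{t\to\infty}X_a(t)\in[0,\infty]$. If $\ell(t)\to\infty$ slowly enough, then for large $t$ the point $x(t)$ lies in the compact set
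$$K_t=\Big\{y\in\Delta:\ ty_a\ge\ell(t)\text{ if }c_a=\infty,\quad c_a-\tfrac1{\ell(t)}\le ty_a\le c_a\text{ if }c_a<\infty\Big\}.$$

Appendix A constructs such an $\ell$, together with auxiliary functions $p_0=t,p_1,p_2,p_3$. For $0\le k\le3$ put $\tau_k(t)=(\ell,p_0,\dots,p_k)(t)$.

**Definition 3 (Tame functions).** A function defined for large $t$ is *tame of order $k$* if it equals $F(\tau_k(t))$ for a semialgebraic $F$. A family of sets is tame of order $k$ if it has the form $\{y:(\tau_k(t),y)\in Z\}$ for a semialgebraic set $Z$.

Order $k$ includes all lower orders. The construction gives three properties.

- **(T1)** A real tame function is either eventually zero, or eventually of one sign with $t^{-n}\le|f(t)|\le t^n$ for some $n$.
- **(T2)** A tame function of order $k\le2$ is eventually $C^1$, and its derivative is tame of order $k+1$.
- **(T3)** A tame family of order $k$ is either eventually empty or has a tame selection of order $k$.

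Finally, for $v\in U(K_t)$ let
$$G(t,v)=\min\{g(y):y\in K_t,\ U(y)=v\}.$$
Choose a minimizer $y(t,v)$ that is a semialgebraic function of $(\tau_0(t),v)$, and put $Y(t,v)=t\,y(t,v)$. By (3), for large $t$,
$$t\,u'(t)\ge G(t,u(t)).\tag{4}$$

## 3 Main result

The first theorem proves the payoff half of Harris's conjecture. It makes no assumption on the equilibria or the initial point.

**Theorem 1.** *In every finite weighted potential game, every continuous-time path settles on some set $S$ at some finite time $T$. With $U^*=\lim u(t)$, for all $t\ge T$,*
$$g(x(t))\le\frac{NRT}{t},\qquad 0\le U^*-u(t)\le\frac{NRT}{t}.$$

In particular, if best responses are unique at arbitrarily late times, then play is eventually constant at a pure equilibrium.

The strategy half depends on the number of players. An equilibrium $x^*$ is *regular* if its best responses are exactly the actions in its support, and the Hessian of $U$ at $x^*$ is nonsingular on the tangent space of the face of $\Delta$ with that support [13, Lemma 11]. A game is regular if all its equilibria are. Almost every weighted potential game is regular, and regular games have finitely many equilibria [14].

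**Theorem 2.** *Consider any continuous-time path in a finite weighted potential game.*

*(a) If $N=2$, then $\operatorname{dist}(x(t),\mathrm{NE})=O(1/t)$.*

*(b) If the game is regular, then $|x(t)-x^*|=O(1/t)$ for some equilibrium $x^*$.*

*(c) In all cases, $\operatorname{dist}(x(t),\mathrm{NE})=O(t^{-\alpha})$ for some $\alpha>0$.*

*(d) Conversely, for every $\alpha>0$, some three-player game with identical payoffs has a path with $\operatorname{dist}(x(t),\mathrm{NE})\ge t^{-\alpha}$ for all large $t$.*

So the conjecture is true for two players and false for three. In discrete time, even the payoff half fails, by a logarithm.

**Theorem 3.** *Consider any discrete-time path in a finite weighted potential game.*

*(a) The limit $U^*=\lim u(t)$ exists, and*
$$|U^*-u(t)|=O\Big(\frac{\log t}{t}\Big),\qquad \frac1t\sum_{s=t}^{2t-1}g(x(s))=O\Big(\frac{\log t}{t}\Big),\qquad g(x(t))=O\Big(\sqrt{\frac{\log t}{t}}\Big).$$

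*(b) If the game is regular, then $|x(t)-x^*|=O(1/t)$ for some equilibrium $x^*$.*

*(c) The first two bounds in (a) are sharp. Some $5\times5$ game with identical payoffs has a path on which $U^*-u(t)$ and $g(x(t))$ both equal $(2\log_2t+O(1))/t$.*

We do not know whether the third bound in (a) is sharp. All the rates concern a fixed game and path, and we do not bound the constants in terms of the size of the game.

### 3.1 Related work and proof outline

Monderer and Shapley's argument [10] gives $\sum_t g(x(t))/t<\infty$, so the smallest gap up to time $t$ is $O(1/\log t)$. For nondegenerate two-player games, the improvement principle of Monderer and Sela [9] restricts how play can switch, and Berger [1] used it to prove convergence in ordinal potential games. Swenson and Kar [12] and Swenson, Murray and Kar [13] obtained the generic form of Harris's conjecture. Their exponential rate is our $O(1/t)$ after the substitution $t=e^s$. Panageas, Patris, Skoulakis and Cevher [11] showed that discrete-time play can take time exponential in the number of actions to approach equilibrium, so the constants in Theorem 3 can be very large.

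We borrow three ideas. Minimizing a measure of progress over level sets follows Kurdyka's proof of the Łojasiewicz inequality [8]. The slow function $\ell$ is modeled on constructions of Hardy fields with arbitrarily fast growth [3]. The proof of Theorem 3(b) uses a discrete counterpart of the potential-production inequality of [13].

**Tame curves are crossed in one direction only.** The counts of a tame curve in $K_t$ are eventually monotone, and they approach the limits $c_a$ from below. So they cannot decrease, and (2) bounds the curve's gain in potential.

**Lemma 1.** *Let $y(t)\in K_t$ be tame of order $2$, and let $Y=ty$. For each $a$, either eventually $Y_a=c_a$, or eventually $Y_a<c_a$ and $Y_a'>0$. Hence, for large $t$,*
$$t\,\frac{d}{dt}U(y)\le g(y),$$
*with equality only if $r_a(y)=0$ for every $a$ with $Y_a<c_a$. In particular, every $\chi(t)\in U(K_t)$ that is tame of order $2$ eventually satisfies*
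$$t\,\chi'(t)\le G(t,\chi(t)).\tag{5}$$

Inequalities (4) and (5) point in opposite directions. This prevents the potential from oscillating around a tame function.

**Lemma 2.** *If $\varphi$ is tame of order $1$, then $u-\varphi$ is eventually positive, eventually zero, or eventually negative.*

**No open band can hold the path.** We cut the $(t,v)$-plane into finitely many tame curves and the open bands between them. By Lemma 2, the point $(t,u(t))$ eventually stays in one piece. If that piece were a band, every action whose count can still change would be a best response at $y(t,v)$. Then $U(y(t,v))$ would have zero derivative in $v$, although it equals $v$.

**Lemma 3.** *The function $u$ is tame of order $1$.*

**Proof idea of Theorem 1.** Once the potential is trapped on a tame curve, (3) puts the path in the equality case of Lemma 1. Thus an action with positive regret is never played again. Such actions have frequency $O(1/t)$, and they account for the whole gap.

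**Proof idea of Theorems 2 and 3.** A settled path satisfies the equilibrium conditions up to an error $O(1/t)$. These conditions are linear for two players, while for three players they can encode repeated squaring. In discrete time, each step may lose $O(1/t^2)$ of potential. These losses resonate with the $1/t$ decay and produce the logarithm.

## 4 Examples

### 4.1 Proof of Theorem 2(d)

Fix $n\ge1$ with $2^{-n}\le\alpha$. Each of the three players has an idle action. Player 1 also has actions $0,1,\dots,n$, with weights $y_k$. Player 2 also has actions $1,\dots,n$, with weights $z_k$. Player 3 has one further action, of weight $\lambda_q$, for each polynomial $q$ in the list
$$y_kz_k-y_{k-1},\qquad y_k-z_k,\qquad z_k-y_k\qquad(1\le k\le n).$$
The common payoff is
$$U=-3y_0+\sum_q\lambda_q\,q(y,z).$$

Since $|q|\le1$, action $0$ is strictly dominated, so $y_0=0$ at every equilibrium. If player 3's idle action has positive weight at an equilibrium, then $q\le0$ there for every $q$. This gives $y_k=z_k$ and $y_k^2\le y_{k-1}$, and hence $y_n=0$.

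Now let player 3 always be idle, and set
$$y_0=1/t,\qquad y_k=z_k=t^{-2^{-k}}\quad(1\le k\le n),$$
with the remaining weight on the idle actions. The count of action $0$ is constant. For $t\ge t_0$ with $t_0$ large, all the other counts of players 1 and 2 increase. Every $q$ and every $\lambda_q$ vanishes, so every action except $0$ is a best response. This is therefore a continuous-time path.

Each equilibrium either has $y_n=0$ or gives player 3's idle action no weight. So the distance from the path to $\mathrm{NE}$ is at least $t^{-2^{-n}}\ge t^{-\alpha}$. $\square$

### 4.2 Proof of Theorem 3(c)

Let the common payoff be the symmetric matrix
$$M=\begin{pmatrix}0&0&0&3&-4\\0&-12&12&-9&8\\0&12&-12&3&-4\\3&-9&3&-18&11\\-4&8&-4&11&-8\end{pmatrix}.$$
The two players make the same moves, with common counts $X\in\mathbb Z^5$. Put $Z=X_2+X_4$, $D=X_2-X_3$ and $E=X_4-X_5$. The cumulative payoffs $MX$, measured relative to action 1, are
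$$\big(0,\ \ -12(D+E),\ \ 12D,\ \ 3(t-4Z)-12E,\ \ 4(3Z-t)\big).\tag{6}$$

Start with the moves $1,4,5,1,2,3,1,1$. By (6), every move after the first is a best response. The resulting state has $t=4Z$, $D=E=0$ and $Z=2$.

From any state with $t=4Z$, $D=E=0$ and $Z=n\ge2$, play the following round.

1. Play $4$. Now $E=1$ and $t-3Z=n-2$.
2. Play $3$ and then $2$, repeating this pair $n-2$ times. Each pair takes $D$ to $-1$ and back to $0$, and lowers $t-3Z$ by one. At the end, $Z=2n-1$ and $t=3Z$.
3. Play $5$. Now $E=0$.
4. Play $1$ until $t=4Z$.

Throughout the round, $3Z\le t\le4Z$, all entries of (6) are at most zero, and the entry of the chosen action is zero. So repeating rounds gives a discrete-time path. Each round doubles $Z-1$ and adds one to $X_5$. Hence $X_5=\log_2t+O(1)$.

Expanding the quadratic form gives
$$t^2u(t)=X^{\top}MX=-12D^2-2E(12Z-3t)-2tX_5.$$
Thus $u(t)=-(2\log_2t+O(1))/t$ and $U^*=0$. Action 1 is a best response throughout the rounds, and it earns $(3X_4-4X_5)/t=-(\log_2t+O(1))/t$. Each player's gain from deviating is therefore $(\log_2t+O(1))/t$, which gives the stated gap. $\square$

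## Appendix A: complete version of Section 2

This appendix constructs $\ell$ and proves (T1)–(T3). The standard facts (S1)–(S6) are stated in Appendix D.

Let $L(t)$ be the minimum of the numbers $X_a(t)$ with $c_a=\infty$ and the numbers $1/(c_a-X_a(t))$ with $c_a<\infty$, where $1/0=\infty$. Then $L$ is nondecreasing and tends to infinity. Moreover, $x(t)\in K_t$ whenever $0<\ell(t)\le L(t)$.

**Lemma 4.** *There are functions $\ell,p_0,\dots,p_3$, defined for large $t$, with the following properties.*

1. *$p_0=t$, $\ell\to\infty$ and $\ell\le L$.*
2. *Each term of the list $\log\ell,\ \log p_3,\ \log p_2,\ \log p_1,\ \log p_0$ is little-$o$ of the next.*
3. *$\ell,p_0,p_1,p_2$ are $C^1$, with $\ell'=1/(p_0p_1)$ and $p_k'=p_kp_{k+1}\ell'$ for $k\le2$.*

*Proof.* Choose a nondecreasing function $\theta\ge1$ on $[0,\infty)$ such that $L(t)\ge z$ whenever $t\ge\theta(z)$. Put
$$h(z)=\int_z^\infty\frac{e^{-s}}{\theta(s)}\,ds,\qquad f_1=h^{-2},\qquad f_{k+1}(z)=\exp\int_0^zf_k\quad(k=1,2,3).$$
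Since $h(z)\le e^{-z}/\theta(z)$, we have $f_1(z)\ge e^{2z}\theta(z)$. In particular, $\log z=o(\log f_1)$.

Since $|h'|\le1$, almost everywhere
$$(\log f_1)'\le2\sqrt{f_1}=o(f_1),\qquad(\log f_2)'=f_1.$$
Integration gives $\log f_1=o(\log f_2)$. This implies $f_1=o(f_2)$, and integrating again gives $\log f_2=o(\log f_3)$. In the same way, $\log f_3=o(\log f_4)$.

Let $\ell$ be the inverse function of $f_4$, and let $p_k=f_{4-k}\circ\ell$. For large $t$ we have $t=f_4(\ell)\ge f_1(\ell)\ge\theta(\ell)$, so $\ell\le L$. The formulas for the derivatives follow from $f_{k+1}'=f_kf_{k+1}$. $\square$

**Proof of (T1)–(T3).** By Lemma 4(2), the ratio of two distinct monomials in $\tau_k(t)$ tends to $0$ or $\infty$. So a nonzero polynomial in $\tau_k(t)$ eventually has one sign, and its modulus lies between a positive constant and a power of $t$.

A semialgebraic set $Z\subset\mathbb R^{k+2}$ is described by the signs of finitely many polynomials. Therefore:

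$(\ast)$ *Either $\tau_k(t)$ lies in the interior of $Z$ for all large $t$, or it lies in the interior of the complement of $Z$ for all large $t$.*

Property (T3) follows from $(\ast)$ and (S1). Property (T2) follows from $(\ast)$, (S2), Lemma 4(3) and the chain rule.

For (T1), $(\ast)$ shows that $F(\tau_k(t))$ is eventually zero or eventually of one sign. In the second case, (S2) gives a relation $\sum_jP_j(\tau_k)F^j=0$ with polynomial coefficients. After dividing by a power of $F$, we may assume $P_0\ne0$. Whenever $|F|\le1$,
$$|P_0(\tau_k)|\le|F|\sum_{j\ge1}|P_j(\tau_k)|.$$
Hence $|F|\ge t^{-n}$ for some $n$ and all large $t$. The same argument applied to $1/F$ gives the upper bound. $\square$

## Appendix B: proofs of main theorems

### B.1 Proofs leading to Theorem 1

**Proof of Lemma 1.** Since $y(t)\in K_t$, we have $Y_a\le c_a$ and $Y_a\to c_a$. By (T2) and (T1), $Y_a'$ is eventually positive, zero or negative. It cannot be negative, because $Y_a$ approaches its limit from below. If it is zero, then $Y_a=c_a$. If it is positive, then $Y_a<c_a$.

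The inequality and its equality case now follow from (2), since $r_a\ge0$. For (5), apply the inequality to the curve $y(t,\chi(t))$. $\square$

**Proof of Lemma 2.** We claim that for all large $t$ and all $v\in U(K_t)$,
$$\frac{G(t,v)}t-\varphi'(t)\ge-|v-\varphi(t)|.\tag{7}$$
The values of $v$ that violate (7) form a tame family of order $2$. If the claim fails, (T3) gives a selection $\chi$ of order $2$. By (5), eventually
$$(\chi-\varphi)'<-|\chi-\varphi|.$$
So $\chi-\varphi$ is not eventually zero. If it is eventually positive, it decays exponentially. If it is eventually negative, its modulus grows exponentially. Both cases contradict (T1), which proves the claim.

Put $d=u-\varphi$. By (4) and (7), $d'\ge-|d|$ for large $t$. Thus $e^td$ is nondecreasing on intervals where $d>0$, and $e^{-t}d$ is nondecreasing on intervals where $d<0$. So $d$ can neither reach zero from above nor become negative from zero. Its sign is nondecreasing, and hence eventually constant. $\square$

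**Proof of Lemma 3.**

*Step 1: the partition.* Regard $G$ and $Y$ as semialgebraic functions of three independent variables $(\ell,t,v)$, with domain $\mathcal D$. By (S2), $Y$ is $C^1$ on an open semialgebraic set $\mathcal D^\circ\subset\mathcal D$ such that $\mathcal D\setminus\mathcal D^\circ$ has empty interior. On $\mathcal D^\circ$, with a fourth variable $p_1>0$, define
$$\dot Y_a=\partial_tY_a+\frac{\partial_\ell Y_a}{t\,p_1},\qquad \beta_a=\dot Y_a+\frac Gt\,\partial_vY_a.$$
These are semialgebraic functions of $(\tau_1,v)$. By Lemma 4(3), $\dot Y_a$ evaluated at $(\tau_1(t),v)$ is the total time derivative of $Y_a(t,v)$ at fixed $v$.

By (S3), choose a cylindrical decomposition of $(\tau_1,v)$-space that is compatible with $\mathcal D$, with $\mathcal D^\circ$, with the sets $\{Y_a=c_a\}$, and with the signs of all $\beta_a$ and $\partial_vY_a$. By $(\ast)$, $\tau_1(t)$ eventually stays in one open cell of the base. Above this cell lie finitely many graphs, which define tame functions of order $1$, and the open bands between them.

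By Lemma 2, $(\tau_1(t),u(t))$ eventually stays on one graph or in one band. In the first case we are done, so suppose that it stays in a band $\Omega$.

The band meets $\mathcal D$, so it lies in $\mathcal D$. Being open, it lies in $\mathcal D^\circ$. Since $U$ is bounded, $\Omega$ has both a lower and an upper graph. Let $\chi(t)$ be their midpoint, which is tame of order $1$.

Call an action $a$ *free* if $Y_a<c_a$ on $\Omega$. For any other action, $Y_a=c_a$ throughout $\Omega$, so $\partial_vY_a=\beta_a=0$.

*Step 2: every free action has $\beta_a>0$ on $\Omega$.* The signs of $\beta_a$ and $\partial_vY_a$ are constant on $\Omega$. So it is enough to find one point where $\beta_a>0$.

If $\partial_vY_a\ge0$, follow the midpoint curve. By Lemma 1 and (5), for large $t$,
$$0<\frac d{dt}Y_a(t,\chi(t))=\dot Y_a+\chi'\,\partial_vY_a\le\beta_a.$$

If $\partial_vY_a<0$, follow $u$ instead. The $C^1$ function $Y_a(t,u(t))$ is less than $c_a$ and tends to $c_a$, so its derivative is positive at arbitrarily late times. At such a time, (4) gives
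$$0<\frac d{dt}Y_a(t,u(t))=\dot Y_a+u'\,\partial_vY_a\le\beta_a.$$

*Step 3: the contradiction.* At a point $(\tau_1(t),v)\in\Omega$, write $r_a=r_a(y(t,v))$. Differentiate the identity $U(y(t,v))=v$ in $v$ using (1), and in $t$ using (2). This gives
$$\sum_ar_a\,\partial_vY_a=-t,\qquad\sum_ar_a\,\dot Y_a=G.\tag{8}$$
It follows that $\sum_ar_a\beta_a=0$. By Step 2, $r_a=0$ for every free action. Every other action has $\partial_vY_a=0$. So the first sum in (8) is zero, which is a contradiction. $\square$

**Proof of Theorem 1.** Consider the sets
$$B_t=\big\{y\in K_t:\ U(y)=u(t),\ \ g(y)=t\,u'(t),\ \ \text{and some }a\text{ has }ty_a<c_a\text{ and }r_a(y)>0\big\}.$$
By Lemma 3 and (T2), they form a tame family of order $2$. A tame selection from this family would contradict the equality case of Lemma 1. By (T3), $B_t$ is therefore eventually empty.

For large $t$, the point $x(t)$ lies in $K_t$, and by (3) it satisfies the two equations in the definition of $B_t$. Hence, for large $t$,
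$$X_a(t)<c_a\quad\Longrightarrow\quad r_a(x(t))=0.$$
Let $S$ be the set of actions with $X_a(t)<c_a$ for all $t$. Every other count reaches its limit in finite time and then stays constant. So the path settles on $S$ at some time $T$.

For $t\ge T$,
$$g(x(t))=\frac1t\sum_{a\notin S}X_a(T)\,r_a(x(t))\le\frac{NRT}t.$$
Integrating (3) from $t$ to $\infty$ gives the bound on $U^*-u(t)$. $\square$

### B.2 Proof of Theorem 2(a)–(c)

Let the path settle on $S$ at time $T$, and define
$$Z_S=\{y\in\Delta:r_a(y)=0\text{ for all }a\in S\},\qquad\sigma(y)=\sum_{a\notin S}y_a,\qquad P_S=Z_S\cap\{\sigma=0\}.$$
Then $P_S\subset\mathrm{NE}$. For $t\ge T$ we have $x(t)\in Z_S$ and $\sigma(x(t))\le NT/t$. Every limit point of the path lies in $P_S$, so $P_S$ is nonempty.

(a) With two players, the condition $r_a(y)=0$ is a finite system of linear inequalities. So $Z_S$ is a polytope, and (S6) gives $\operatorname{dist}(y,P_S)\le C\sigma(y)$ on $Z_S$.

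(b) The limit set of the path is connected and $\mathrm{NE}$ is finite, so $x(t)\to x^*$ for some $x^*\in P_S$. By regularity, $S$ is the support of $x^*$. Let $V$ be the tangent space of the corresponding face, $\Pi$ the orthogonal projection onto $V$, and $H:V\to V$ the Hessian of $U$ at $x^*$.

Write $x(t)-x^*=w(t)+O(1/t)$ with $w(t)\in V$. All actions in $S$ are best responses at both $x(t)$ and $x^*$, so $\Pi\nabla U$ vanishes at both points. Taylor's formula gives
$$0=Hw+o(|w|)+O(1/t).$$
Since $H$ is invertible, $w=O(1/t)$.

(c) Apply (S5) on $Z_S$ to the functions $\operatorname{dist}(\cdot,P_S)$ and $\sigma$. $\square$

## Appendix C: proofs leading to Theorem 3

We first prove a Łojasiewicz inequality for the Nash gap. Its leading coefficient, which is $1$, determines the exponent of the rate.

**Lemma 5.** *For every $U^*\in U(\Delta)$ there are $C,\eta,\psi_0>0$ such that*
$$g(y)\ge\psi-C\psi^{1+\eta}\qquad\text{whenever }y\in\Delta\text{ and }\psi=U^*-U(y)\in(0,\psi_0).$$

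*Proof.* If $U^*=\min_\Delta U$, there is nothing to prove. Otherwise, for small $\psi>0$, choose a semialgebraic minimizer $y(\psi)$ of $g$ on $\{U=U^*-\psi\}$.

By (S4), each coordinate $y_a$ either vanishes identically near $0$, in which case we set $n_a=0$, or has a Puiseux expansion with leading exponent $n_a\ge0$. For some $\eta>0$, it follows that $\psi\,y_a'=(n_a+O(\psi^\eta))\,y_a$ for all $a$.

Differentiating $U(y(\psi))=U^*-\psi$ and using (1) gives $\sum_ar_ay_a'=1$. Therefore
$$\psi=\sum_a\big(n_a+O(\psi^\eta)\big)\,y_a\,r_a.$$
The terms with $n_a\le1$ add up to at most $(1+O(\psi^\eta))\,g(y(\psi))$. After decreasing $\eta$, each term with $n_a>1$ is $O(\psi^{1+\eta})$. Rearranging proves the lemma. $\square$

**Proof of Theorem 3(a).** Let $b(t)=X(t+1)-X(t)$, so that $x(t+1)-x(t)=(b(t)-x(t))/(t+1)$. By (1) and Taylor's formula,
$$u(t+1)-u(t)\ge\frac{g(x(t))}{t+1}-\frac C{(t+1)^2}.\tag{9}$$
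Hence $u(t)-C/t$ is nondecreasing. So $U^*$ exists, and $u(t)-U^*\le C/t$.

Put $\psi_t=\max\{U^*-u(t),0\}$ and $m_t=t\psi_t$. By (9) and Lemma 5, for large $t$,
$$m_{t+1}\le\Big(1+\frac{C\psi_t^\eta}t\Big)m_t+\frac Ct.$$
Since $\psi_t\to0$, the factor in parentheses is eventually at most $1+1/(2t)$. This gives $m_t=O(\sqrt t)$. Then $\sum_t\psi_t^\eta/t<\infty$, so the product of all the factors converges. The same recursion now gives $m_t=O(\log t)$, which proves the first bound.

Summing (9) from $t$ to $2t-1$ proves the second bound.

For the third, let $\gamma=g(x(t))$. The function $g$ is bounded and Lipschitz, and the steps from time $t$ on have length $O(1/t)$. So for some $c>0$, at least $c\gamma t$ of the times $s\in[t,2t)$ have $g(x(s))\ge\gamma/2$. The second bound then gives $\gamma^2=O(\log t/t)$. $\square$

**Proof of Theorem 3(b).** By part (a), every limit point is an equilibrium. There are finitely many equilibria and the steps tend to zero, so $x(t)\to x^*$ for one of them. Let $F$ be the face of $\Delta$ with the support of $x^*$, and define $V$, $\Pi$ and $H$ as in Appendix B.2. By regularity, $b(t)\in F$ from some time $T$ on. Thus
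$$t\,(x(t)-x^*)=\zeta_t+O(1),\qquad\text{where }\ \zeta_t=\sum_{s=T}^{t-1}(b(s)-x^*)\in V.$$
We know that $\zeta_t=o(t)$, and we must show that $\zeta_t$ is bounded. We may assume $V\ne\{0\}$.

By Taylor's formula,
$$t\,\Pi\nabla U(x(t))=H\zeta_t+o(|\zeta_t|)+O(1).$$
The step $b(t)-x^*$ maximizes the inner product with this vector over $F-x^*$, a bounded set that contains a ball of $V$ around the origin. Put $Q(\zeta)=\frac12\zeta\cdot H\zeta$. Then
$$Q(\zeta_{t+1})-Q(\zeta_t)=(b(t)-x^*)\cdot H\zeta_t+O(1).$$
Since $H$ is invertible, there are $c,\rho>0$ such that, for large $t$,
$$Q(\zeta_{t+1})-Q(\zeta_t)\ge c\,|\zeta_t|\qquad\text{whenever }|\zeta_t|\ge\rho.\tag{10}$$

The sequence $Q(\zeta_t)$ is bounded below. At late times it can decrease only on steps that start in the ball of radius $\rho$, and the steps have bounded length.

It is also bounded above. Suppose that at a late time it exceeds $\max_{|\zeta|\le\rho}Q(\zeta)\ge0$. Then (10) applies at every later step, and each increment is at least a constant times $\sqrt{Q(\zeta_t)}$. So $Q(\zeta_t)$ grows quadratically in $t$, which contradicts $\zeta_t=o(t)$.

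Finally, suppose that $|\zeta_t|=r\ge2\rho$ at a late time. The norm stays at least $r/2$ for a number of steps proportional to $r$. By (10), $Q$ increases over these steps by at least a constant times $r^2$. Since $Q(\zeta_t)$ is bounded, so is $r$. $\square$

## Appendix D: technical facts

For (S1)–(S5), see [2, 5]. Fact (S6) is Hoffman's bound [7].

**(S1)** Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S2)** A real semialgebraic function $F$ satisfies $P(z,F(z))=0$ for some nonzero polynomial $P$. It is $C^1$ on an open semialgebraic set whose complement in the domain of $F$ has empty interior.

**(S3)** Given finitely many semialgebraic subsets of $\mathbb R^m\times\mathbb R$, there is a finite semialgebraic partition of $\mathbb R^m$ with the following property. Over each cell there are finitely many continuous semialgebraic functions $\varphi_1<\dots<\varphi_j$, and each given set is a union of their graphs and of the bands that the graphs delimit.

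**(S4)** A semialgebraic function on an interval $(0,\varepsilon)$ is given near $0$ by a convergent Puiseux series, which may be differentiated term by term.

**(S5)** Let $f$ and $h$ be continuous semialgebraic functions on a compact semialgebraic set, with $f=0$ wherever $h=0$. Then $|f|\le C|h|^\alpha$ for some $C,\alpha>0$.

**(S6)** For a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.
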